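# P-completeness and tight conditional lower bounds for minimum quadratic cost flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network flow problems with linear costs and polynomially bounded integer data can be solved in almost linear time, and also by fast randomized parallel algorithms. It is shown that, under standard complexity assumptions, both properties fail for real-valued flows with separable quadratic costs. Even when all the data are 0 or 1, deciding whether the optimal flow uses a given arc is P-complete. If the $k$-cycle hypothesis holds, it also requires $M^{2-o(1)}$ word operations on a network with $M$ arcs. The same hardness holds for deciding whether an entry vanishes in the doubly stochastic matrix nearest to a sparse 0–1 matrix. Under the same hypothesis, computing $\nu=M^\beta$ binary digits of the optimal cost ($0<\beta\le1$) requires $(M\nu)^{1-o(1)}$ word operations, even for a single effective resistance. For flow problems with polynomially bounded data, the scaling method attains both exponents.

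**Keywords:** Network flows, quadratic programming, complexity of algorithms, least squares approximation, doubly stochastic matrices

## 1. Introduction

Flows with separable quadratic costs describe electrical networks, traffic equilibria with affine delays, and the least squares adjustment of a matrix to given row and column sums (cf. Bachem and Korte, 1980). They are the simplest nonlinear flow problems, and much work has aimed at showing that they are hardly more difficult than linear ones:

– Minoux (1984) extended the scaling technique of Edmonds and Karp (1972) to them. Each phase of his algorithm halves the mesh of a piecewise linear approximation, and the exact optimum is finally recovered by continued fractions.

– Hochbaum and Shanthikumar (1990) carried this approach over to general separable convex programs with small subdeterminants.

– Végh (2016) gave a strongly polynomial algorithm, using $O(M^4\log M)$ arithmetic operations for $M$ arcs. Cui, Li and Miao (2026) extended strong polynomiality to all constraint matrices with small entries.

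The linear problem is now known to be much easier than polynomiality suggests. Call the data *small* if they are integers bounded by a polynomial in $M$. A linear cost flow problem with small data can be solved in time $M^{1+o(1)}$ (Chen et al., 2022; see also Wice, 2026). By reduction to matching, it also lies in the parallel class RNC (Karp, Upfal and Wigderson, 1986). The algorithm of Chen et al. handles quadratic costs too, to a polylogarithmic number of digits.

However, an exact quadratic optimum may have $\Omega(M)$ digits on each arc, and scaling passes over the whole network once per digit. This is unavoidable if every digit is to be printed. It is much less clear that it is needed when the answer is short, such as the optimal cost, or whether one arc is used.

We show that even these questions separate quadratic from linear costs. The sequential bounds rest on the *$k$-cycle hypothesis*, a standard assumption on cycle detection in sparse graphs which is recalled in Section 2. They count operations on words of $O(\log M)$ bits.

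– Deciding whether the optimal flow uses a given arc is P-complete, even with 0–1 data (Theorem 2). It is therefore not in RNC unless all of P is.

– Under the $k$-cycle hypothesis, the same question requires time $M^{2-o(1)}$ (Theorem 3). Both results also hold for the doubly stochastic matrix nearest to a 0–1 matrix with a bounded number of ones per row.

– Under the same hypothesis, $M^\beta$ digits of the optimal cost require time $M^{1+\beta-o(1)}$ for each $0<\beta\le1$, even if no capacity is binding (Theorem 4). Thus the factor $\log(1/\varepsilon)$ in scaling methods and in Laplacian solvers (Spielman and Teng, 2014) is needed even when one number is wanted. Counting spanning trees exactly also requires time $M^{2-o(1)}$.

– Without any hypothesis, a subquadratic algorithm for listing the arcs used would give one for finding a coordinate of the solution of a sparse linear system over a fixed prime field (Theorem 5).

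In Section 6 we check that scaling attains the exponents $2$ and $1+\beta$ for small data.

The method is an *exact* simulation of circuits by networks of proportional size. A circuit passes information forward only, whereas every arc of a network acts on both of its endpoints. Making the backward effect small would not suffice, since the answer is held in a digit of rank about $M$. We arrange for it to cancel identically. The circuit then packs many walk counts into the digits of one number and extracts the digit that counts closed walks.

Earlier hardness results are of a different kind. Linear programming is P-complete (Dobkin, Lipton and Reiss, 1979). So is maximum flow, but the proof uses exponentially large capacities (Goldschlager, Shaw and Staples, 1982). Musco et al. (2018) reduced triangle detection to computing determinants and all effective resistances, which gives a matrix multiplication barrier for dense graphs. Scellier and Mishra (2023) simulate neural networks approximately by resistors, diodes and amplifiers. We know of no earlier P-completeness result or quadratic lower bound for quadratic cost flows with small data. The known devices that we use are credited where they appear.

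## 2. Quadratic cost flows and doubly stochastic matrices

Let $A$ be the node–arc incidence matrix of a graph with arc set $U$, $|U|=M$, and no isolated nodes. The problem is

$$
\text{(P)}\qquad \text{minimize }\sum_{u\in U}\tfrac12w_u(\varphi_u-\bar\varphi_u)^2
\quad\text{subject to } A\varphi=0,\quad b\le\varphi\le c .
$$

The data are integers, $w_u\ge1$, and $\varphi$ is real. We assume feasibility, so there is a unique optimum $\varphi^*$. The *arc problem* is to decide, for a given $u$, whether $\varphi^*_u>b_u$. A *0–1 instance* has $w_u=1$, $\bar\varphi_u=0$ and $b_u,c_u\in\{0,1\}$ for all $u$.

For a square 0–1 matrix $C$, given by the list of its ones, let $X(C)$ be the doubly stochastic matrix nearest to $C$ in the least squares sense. The *entry problem* is to decide whether a given entry of $X(C)$ is positive.

We associate with $C$ a 0–1 instance $\mathrm P(C)$. It has a node for each row, a node for each column, and a hub. Each one of $C$ gives an arc from its row to its column, with bounds $0$ and $1$. Arcs with both bounds equal to $1$ lead from the hub to each row and from each column to the hub. We write $t_+=\max(t,0)$.

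**Property 1.** *Suppose that, for some vector $\alpha$, the matrix $X_{ij}=(C_{ij}+\alpha_i+\alpha_j)_+$ is doubly stochastic. Then $X=X(C)$. If moreover $X$ vanishes wherever $C$ does, then $X$ is the optimal flow of* $\mathrm P(C)$.

**Proof.** Put $S_{ij}=X_{ij}-C_{ij}-\alpha_i-\alpha_j$, so that $S\ge0$ and $\langle S,X\rangle=0$. If $Y$ is doubly stochastic, $Y-X$ has zero row and column sums. Hence
$$\langle X-C,Y-X\rangle=\langle S,Y\rangle\ge0,$$
which characterizes the projection.

The feasible flows of $\mathrm P(C)$ are the doubly stochastic $Y$ that vanish wherever $C$ does. For these, $\|Y-C\|^2-\|Y\|^2$ is constant. □

Time is measured on a random access machine with words of logarithmic length. Algorithms may be randomized, with error probability at most $1/3$. The notation $\tilde O$ hides logarithmic factors.

**The $k$-cycle hypothesis** (cf. Ancona et al., 2019; Lincoln and Vyas, 2020). *For every $\delta>0$ there is a $k$ such that no algorithm decides in time $O(m^{2-\delta})$ whether a directed graph with $m$ arcs contains a simple directed cycle of length $k$.*

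Such a cycle can be found in time $O(m^{2-1/\lceil k/2\rceil})$ (Alon, Yuster and Zwick, 1997). The better exponents obtained by fast matrix multiplication also tend to $2$ as $k$ grows (Dalirrooyfard, Vuong and Vassilevska Williams, 2019).

## 3. Damped circuits and their exact simulation by flows

Fix an integer $K\ge16$. Implied constants may depend on $K$, and we take $K=16$ everywhere except in Theorem 5. Let
$$\sigma(t)=t+t_+ .$$

A *circuit of size $s$* is a system of $s$ equations, called *gates*, in real unknowns $z_1,\dots,z_s$. Gate 1 is the *source* $Kz_1=1$. Each other gate $i$ has one of two forms:

– a *linear gate* $Kz_i=\sum_{j\ne i}a_{ij}z_j$, with integers $a_{ij}$ satisfying $\sum_j|a_{ij}|\le4$;

– a *rectifier* $Kz_i=-\sigma(z_j)$, with $j\ne i$.

A gate *reads* the unknowns on its right-hand side. We require that each unknown be read by at most two gates. Feedback is allowed. The gates $Kz_i=z_j$ and $Kz_i=0$ are called *copy* and *zero* gates. A circuit without rectifiers is *linear*.

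**Property 2.** *A circuit has a unique solution $z$, and $|z_i|\le z_1=1/K$ for all $i$.*

**Proof.** The right-hand sides, divided by $K$, define a contraction of ratio at most $4/K$ in the maximum norm. It maps the cube $[-1/K,1/K]^s$ into itself. □

The first step replaces the circuit by a symmetric system with the same solution. For linear gates these are the normal equations. For rectifiers we use the gradient of a Fenchel–Young gap, a device also used for neural networks by Gu, Askari and El Ghaoui (2020).

**Lemma 1.** *From a circuit one can construct a symmetric integer matrix $Q$ and integers $\kappa_i\ge0$ such that its solution satisfies*
$$
(Qz)_i+2\kappa_i(z_i)_+=\begin{cases}K&\text{if } i=1,\\0&\text{otherwise,}\end{cases}\tag{1}
$$
*and*
$$D_i=Q_{ii}-\sum_{j\ne i}|Q_{ij}|\ge1 .$$
*All $Q_{ii}$ and $\kappa_i$ are $O(1)$. We have $\kappa_j>0$ whenever $z_j$ is read by a rectifier, and $\kappa=0$ if the circuit is linear.*

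**Proof.** We add up one group of valid equations for each gate.

Write the source as $g_1^Tz=1$ and a linear gate $i$ as $g_i^Tz=0$, where the $i$th component of $g_i$ is $K$. Multiplying by the vector $g_i$ gives a system with symmetric matrix $g_ig_i^T$. For the source, its right-hand side is that of (1).

Now consider a rectifier $Kz_i=-\sigma(z_j)$. If $z_j\ge0$, then $Kz_i=-2z_j\le0$. If $z_j<0$, then $Kz_i=-z_j>0$. In both cases $K\sigma(z_i)=-2z_j$. We may therefore add the equations
$$
2K^2\sigma(z_i)+4Kz_j=0\ \text{ to row } i,\qquad
4\sigma(z_j)+4Kz_i=0\ \text{ to row } j .
$$
This adds $4K$ to both $Q_{ij}$ and $Q_{ji}$. It adds $2K^2$ to $Q_{ii}$, $4$ to $Q_{jj}$, $K^2$ to $\kappa_i$ and $2$ to $\kappa_j$.

The sum of all these equations has the form (1). All diagonal contributions are nonnegative, and gate $i$ contributes at least $K^2$ to $Q_{ii}$.

At most three gates contribute to row $i$, namely gate $i$ and those reading $z_i$. Each contributes off-diagonal terms of total absolute value at most $4K$. This is clear except for a linear gate reading $z_i$ with a coefficient of absolute value $a\le4$, where the total is at most $a(K+4-a)\le4K$. Hence $D_i\ge K^2-12K\ge1$. □

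The second step turns (1) into the optimality conditions of a weighted transportation problem.

**Lemma 2.** *From a circuit of size $s$ one can construct a symmetric nonnegative integer matrix $W$ of order $O(s)$ and positive integers $r_i$, with all $r_i$ and all row sums of $W$ bounded by a constant, such that the system*
$$
\sum_jW_{ij}(\pi_i+\pi_j)_+=r_i\qquad\text{for all } i\tag{2}
$$
*has a solution with $\pi_i\le2$ for all $i$ and $\pi_i=z_i$ for $i\le s$. Moreover $W_{ii}=\kappa_i$ for $i\le s$.*

**Proof.** Start with the indices $1,\dots,s$, and set $\pi_i=z_i$ and $W_{ii}=\kappa_i$. This contributes $2\kappa_i(z_i)_+$ to row $i$ of (2). Then add new indices as follows. Since $|z_i|\le1/16$, the sum of the two potentials is positive on every new nonzero entry of $W$.

(a) For each $i\le s$, add an index $a$ with
$$W_{ia}=2D_i,\qquad W_{aa}=D_i,\qquad \pi_a=1-z_i/2 .$$
Row $i$ receives $2D_i+D_iz_i$. Row $a$ equals $4D_i$.

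(b) For each pair $i<j$ with $Q_{ij}<0$, add an index $a$ with
$$W_{ia}=W_{aj}=2|Q_{ij}|,\qquad \pi_a=1-(z_i+z_j)/2 .$$
Row $i$ receives $|Q_{ij}|(2+z_i-z_j)$, and symmetrically for row $j$. Row $a$ equals $4|Q_{ij}|$.

(c) For each pair $i<j$ with $Q_{ij}>0$, put $y=(z_i+z_j)/3$ and add indices $a,a'$ with
$$W_{ia}=W_{aa'}=W_{a'j}=3Q_{ij},\qquad \pi_a=1-z_i+y,\qquad \pi_{a'}=1-z_j+y .$$
The sums of potentials on these three entries are $1+y$, $2-y$ and $1+y$. Rows $i$ and $j$ each receive $Q_{ij}(3+z_i+z_j)$. Rows $a$ and $a'$ each equal $9Q_{ij}$.

Altogether, row $i\le s$ equals a positive integer determined by $Q$, plus the left-hand side of (1). Thus every row of (2) equals a bounded positive integer that can be computed without knowing $z$. We take it as $r_i$. □

The last step removes the weights and makes all margins equal.

**Theorem 1.** *There are constants $d$ and $\Lambda$, depending only on $K$, with the following property. From a circuit of size $s$ one can construct, in linear time or in logarithmic space, a symmetric 0–1 matrix $C$ of order $O(s)$ with at most $d$ ones per row, such that:*

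(i) *$X(C)$ vanishes wherever $C$ does, and is the optimal flow of* $\mathrm P(C)$;

(ii) *for each $z_j$ read by a rectifier, there is a known position where $C$ equals $1$ and $X(C)$ equals $2(z_j)_+/\Lambda$.*

**Proof.** Let the constant integer $\Delta\ge2$ bound the $r_i$ and the row sums of $W$. Put $\Lambda=(\Delta!)^2$ and $d=\Lambda\Delta$. Then
$$\mu_{ij}=\frac{\Lambda W_{ij}}{r_ir_j}$$
is an integer between $0$ and $d$.

Index $C$ by the triples $(i,a,t)$ with $1\le a\le r_i$ and $0\le t<d$. The entry between $(i,a,t)$ and $(j,a',t')$ is $1$ exactly when
$$(t+t')\bmod d<\mu_{ij}.$$
This matrix is symmetric. A row with first index $i$ has $r_j\mu_{ij}=\Lambda W_{ij}/r_i$ ones in the columns with first index $j$, and so at most $d$ ones in all.

Give $(i,a,t)$ the multiplier $\alpha=\pi_i/\Lambda-\tfrac12$, and form $X$ as in Property 1. Where $C$ is $0$, so is $X$, because $\pi_i+\pi_j\le4\le\Lambda$. Where $C$ is $1$, $X$ equals $(\pi_i+\pi_j)_+/\Lambda$. By (2), a row with first index $i$ has sum
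$$\frac1{r_i}\sum_jW_{ij}(\pi_i+\pi_j)_+=1 .$$
Since $X$ is symmetric, it is doubly stochastic, and Property 1 gives (i). For (ii), take the diagonal position of $(j,1,0)$ and use $W_{jj}=\kappa_j>0$.

Each stage replaces a bounded neighbourhood by an object of bounded size, which gives the time and space bounds. □

Linear circuits need no inequality constraints. Let $R(v,v')$ denote effective resistance in a graph whose edges have unit resistance. The next lemma uses the double cover of Gremban (1996).

**Lemma 3.** *From a linear circuit of size $s$ one can construct in linear time a simple connected graph with $O(s)$ edges, containing nodes $i^+,i^-$ for $i\le s$, such that*
$$z_i=\tfrac K4\,\big(R(i^+,1^-)-R(i^+,1^+)\big).$$

**Proof.** Join each of $i^+,i^-$ to a ground node by $D_i$ parallel edges. If $Q_{ij}<0$, put $|Q_{ij}|$ edges on each of the pairs $i^+j^+$ and $i^-j^-$. If $Q_{ij}>0$ and $i\ne j$, put $Q_{ij}$ edges on each of $i^+j^-$ and $i^-j^+$.

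Give $i^\pm$ the potential $\pm z_i$ and the ground the potential $0$. The current leaving $i^\pm$ is $\pm(Qz)_i$. By (1), these are the potentials of a current $K$ from $1^+$ to $1^-$. The usual formula for the voltage between $i^+$ and $i^-$ gives
$$2z_i=\tfrac K2\big(R(i^+,1^-)+R(i^-,1^+)-R(i^+,1^+)-R(i^-,1^-)\big).$$
Exchanging the signs is an automorphism of the graph, so the four terms are equal in pairs. Finally, subdivide every edge. This makes the graph simple and doubles these resistances. □

## 4. Counting closed walks by damped circuits

A *block* is a set of gates arranged in layers $1,\dots,\ell$, each reading only from the preceding layer. Layer $0$ consists of unknowns already present, called the inputs. Copy gates carry values from one layer to the next. The first layer always consists of copy and zero gates, so that each input is read only once.

Since $\sigma$ is positively homogeneous, the outputs of a block are $K^{-\ell}$ times those obtained with $K$ replaced by $1$. We say that the block *computes* the latter function.

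**Property 3.** *There are blocks of constant size computing $\min(x,y)$, $\max(x,y)$ and*
$$(v,e)\mapsto\big(2v-2(2v-e)_+,\ e\big).\tag{3}$$
*If $e>0$ and $y=v/e\in[0,1]$, then after $q$ successive blocks* (3) *the second output is positive, and the ratio of the first output to the second is $\operatorname{dist}(2^qy,2\mathbb Z)$.*

**Proof.** A rectifier and a copy gate, followed by a linear gate, compute $t_+=\sigma(t)-t$. This gives (3), as well as $\min(x,y)=x-(x-y)_+$ and $\max(x,y)=y+(x-y)_+$.

On ratios in $[0,1]$, (3) acts as the tent map $T(y)=\operatorname{dist}(2y,2\mathbb Z)$. Since $\operatorname{dist}(t,2\mathbb Z)$ differs from $t$ or $-t$ by an even integer, induction gives $T^q(y)=\operatorname{dist}(2^qy,2\mathbb Z)$. □

Iterated tent maps are familiar from the theory of neural networks (Telgarsky, 2016). Here they serve to discard leading digits.

The next construction records the endpoints of a walk in the position of a digit. It is an arithmetic version of the two chains by which Potechin and Shallit (2020) reduce triangle detection to a problem on unary automata.

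Let $H$ be a directed graph with $m\ge2$ arcs and no loops or isolated nodes, and let $v_0,\dots,v_{g-1}$ be distinct nodes. Let $\omega_{ij}$ be the number of walks of length $k$ from $v_i$ to $v_j$, and put
$$a_t=\sum_{i-j+g-1=t}\omega_{ij}\qquad(0\le t\le2g-2).$$
Then $\sum_ta_t\le m^k$, and $a_{g-1}$ counts the closed walks of length $k$ that start at one of the $v_i$. Let $h$ be the least integer with $K^h\ge4m^k$, and put $x=K^{-h}$.

**Lemma 4.** *In time $O(km\log m)$ one can construct a linear circuit with an unknown*
$$z_o=K^{-\ell}\sum_{t=0}^{2g-2}a_tx^t,\tag{4}$$
*where $\ell=O(k\log m)$ is a known positive integer. The source is read by one gate, and $z_o$ by none.*

**Proof.** Attach a chain of copy gates to the source. Its gate number $1+hi$ has value $K^{-2}x^i$. This is the input for node $v_i$. The other nodes of $H$ start from zero gates.

Let $\lambda=\lceil\log_2m\rceil$. One step of a walk is computed in $2\lambda$ layers. At each node, a binary tree of copy gates of depth $\lambda$ produces one copy of its value per outgoing arc. Then, at each node, a binary tree of additions of depth $\lambda$ sums the copies belonging to the incoming arcs. Short branches are padded with copy gates, and an empty sum is a zero gate. This uses $O(m\log m)$ gates.

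An initial layer and $k$ such steps form a block with $\ell_0=1+2k\lambda$ layers. Its output at $v_j$ is
$$y_j=K^{-2-\ell_0}\sum_i\omega_{ij}x^i .$$

Finally, let $p_0=y_0/K$. For $j\ge1$, pass $p_{j-1}$ through $h-1$ copy gates and add $y_j$ in one more gate. This gives $p_j=xp_{j-1}+y_j/K$. Hence
$$p_{g-1}=K^{-3-\ell_0}\sum_{i,j}\omega_{ij}x^{i-j+g-1},$$
which is (4). The two chains have $O(gh)=O(km\log m)$ gates. □

**Lemma 5.** *In time $O(km\log m)$ one can construct a circuit with an unknown, read by a rectifier, that is positive if and only if $H$ has a closed walk of length $k$.*

**Proof.** Apply Lemma 4 to the list of all nodes, so that $g\ge2$. By (4) and Property 2, $y=z_o/z_1$ lies in $[0,1]$. Since $K=16$, the equation
$$2^q=2K^{\ell-1}x^{2-g}$$
defines a positive integer $q=O(km\log m)$. We have
$$
2^qy=2\sum_{t\le g-2}a_tx^{t-g+2}+2x(a_{g-1}+\rho),\qquad
\rho=\sum_{t\ge g}a_tx^{t-g+1}.
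$$
The first term is an even integer. The second lies between $0$ and $2xm^k\le\frac12$. Also $0\le\rho\le xm^k\le\frac14$.

Feed $(z_o,z_1)$ through $q$ blocks (3), with outputs $(v,e)$. By Property 3,
$$v/e=2x(a_{g-1}+\rho).$$
This is at most $x/2$ if $a_{g-1}=0$, and at least $2x$ otherwise. A chain of $h$ copy gates produces $xe$, and one more linear gate produces $(v-xe)/K$. This is the required unknown, and we attach a rectifier to it. □

## 5. Lower bounds for the minimum quadratic cost flow problem

Call a symmetric 0–1 matrix *sparse* if it has at most $d$ ones per row, where $d$ is the absolute constant given by Theorem 1 for $K=16$.

**Theorem 2.** *The arc problem for 0–1 instances and the entry problem for sparse matrices are P-complete under logarithmic space reductions.*

**Proof.** Both problems lie in P by the algorithm of Minoux (1984).

The value problem for monotone Boolean circuits is P-complete, even for layered circuits with fan-in and fan-out at most two (Greenlaw, Hoover and Ruzzo, 1995, Section 6.2). Represent the false inputs by zero gates. Represent the true inputs by leaves, all at the same depth, of a binary tree of copy gates rooted at the source. Replace each AND by a block for $\min$ and each OR by a block for $\max$, all with the same number of layers.

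By induction, the unknowns representing one Boolean layer equal its Boolean values times a common positive factor. Attach a rectifier to the output and apply Theorem 1. □

**Theorem 3.** *Let $\gamma\ge1$. Suppose that the arc problem for 0–1 instances can be solved in time $O(M^\gamma)$, or that the entry problem for sparse matrices of order $M$ can. Then:*

(i) *for every fixed $k$, directed $k$-cycles can be detected in time $\tilde O(m^\gamma)$;*

(ii) *for every $\delta>0$, Max-3-SAT with $n$ variables can be solved in time $O(2^{(2\gamma/3+\delta)n})$.*

*In particular, the $k$-cycle hypothesis implies $\gamma\ge2$.*

**Proof.** By Lemma 5 and Theorem 1, one instance of size $O(m\log m)$ decides whether there is a closed walk of fixed length $k$.

(i) We use colour coding (Alon, Yuster and Zwick, 1995). Colour the nodes at random with residues modulo $k$, and keep only the arcs along which the colour increases by one. Every remaining closed walk of length $k$ is a simple cycle. A given $k$-cycle survives with probability $k^{1-k}$. A constant number of trials therefore suffices, each repeated to reduce the error probability.

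(ii) We follow Lincoln, Vassilevska Williams and Williams (2018). Let $k$ be a large multiple of $3$. Split the variables into $k$ groups of size at most $\lceil n/k\rceil$, placed around a circle. Window $t$ consists of the $2k/3+1$ consecutive groups starting at group $t$. Any three groups lie in some window, so each clause can be assigned to one window containing its variables.

Take as nodes the triples $(t,\xi,j)$, where $0\le t<k$, $\xi$ is an assignment to window $t$, and $j$ is a clause counter, equal to zero when $t=0$. Arcs join consecutive windows whose assignments agree on their common variables. An arc leaving $(t,\xi,j)$ increases the counter by the number of clauses of window $t$ satisfied by $\xi$. An arc back to window $0$ is present only if the resulting count reaches a given target, and it resets the counter.

The windows containing any one group are consecutive. Hence a closed walk of length $k$ exists exactly when some assignment reaches the target. There are at most $2^{(2/3+2/k)n}n^{O(1)}$ arcs and polynomially many targets, and we take $k$ large enough. □

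Part (ii) gives a second reason to expect a superlinear bound: any $\gamma<3/2$ would improve exponentially on exhaustive search for Max-3-SAT.

We now turn to the price of accuracy. Effective resistance is a special case of (P). Orient the edges arbitrarily, with $w_u=1$, $\bar\varphi_u=0$ and bounds $\pm2$, and add an arc from $v'$ to $v$ with $w_u=b_u=c_u=\bar\varphi_u=1$. The bounds $\pm2$ are never reached, and the optimal cost is $R(v,v')/2$.

**Theorem 4.** *Let $0<\beta\le1$ and $\gamma\ge1$. Suppose that one effective resistance in a simple connected graph with $M$ edges can be computed within $2^{-M^\beta}$ in time $O(M^\gamma)$. Then, for every fixed $k$, directed $k$-cycles can be detected in time $\tilde O(m^{\gamma+1-\beta})$.*

*In particular, the $k$-cycle hypothesis implies $\gamma\ge1+\beta$. It also implies that spanning trees cannot be counted exactly in time $O(M^{2-\delta})$ for any $\delta>0$.*

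**Proof.** As before, it suffices to detect closed walks of length $k$, and we may assume that $m$ is large. Split the nodes into $\tilde O(m^{1-\beta})$ lists, each of length $g\le m^\beta/\log^2m$. Apply Lemmas 4 and 3 to each list. After adding a pendant path if necessary, the graph obtained has $M$ edges, with $m\le M=O(m\log m)$.

The number (4) is an integer multiple of
$$K^{-\ell}x^{2g-2}=2^{-O(g\log m)},$$
and $g\log m=o(M^\beta)$. Two approximate resistances therefore determine it exactly. Since every $a_t$ is less than $1/x$, the digit $a_{g-1}$ can be read off. Doing this for all lists, with $O(\log m)$ repetitions to control the error, takes time $\tilde O(m^{1-\beta}m^\gamma)$.

For the last assertion, let $\tau(G)$ be the number of spanning trees of $G$. Kirchhoff's formula gives
$$R(v,v')=\frac{\tau(G+vv')}{\tau(G)}-1 .$$
These integers have $O(M)$ bits, so $M$ digits of their quotient cost time $\tilde O(M)$. The nodes used in Lemma 3 are not adjacent, so $G+vv'$ is simple. The preceding argument now applies with $\beta=1$. □

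Circuits with feedback give a quadratic barrier of a different origin. For a linear system over a finite field with $m$ nonzero coefficients and $\Theta(m)$ unknowns, the method of Wiedemann (1986) takes time $\tilde O(m^2)$. We know of no algorithm with a smaller exponent, even for one coordinate of the solution.

**Theorem 5.** *Fix a prime $p$ and let $\gamma\ge1$. Suppose that one of the following can be done in time $O(M^\gamma)$:*

(a) *computing one effective resistance within $2^{-M}$;*

(b) *listing the arcs with positive optimal flow in a 0–1 instance.*

*Then a given coordinate of the solution of a nonsingular linear system over $\mathbb F_p$ with $m$ nonzero coefficients can be found in time $\tilde O(m^\gamma)$.*

**Proof.** Choose $K\ge16$ with $K\equiv1\pmod p$. Write the system as $y=Ey+f$, with $O(m)$ nonzero entries, all in $\{1,\dots,p-1\}$.

Take one gate for each $y_i$. Let each $y_i$, and the source, be read by a single copy gate, which is the root of a binary tree of further copies. Form each right-hand side by a binary tree of additions of these copies, using repeated addition for the coefficients. The root of the $i$th such tree is the gate of $y_i$. This is a linear circuit of size $s=O(m)$.

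Modulo $p$ the factors $K$ disappear, and eliminating the auxiliary gates leaves the given system. Hence the determinant of the circuit's equations is prime to $p$, and the rational solution of the circuit reduces modulo $p$ to the required solution. This determinant is at most $(K+4)^s$ in absolute value. So $O(s)$ digits of the required unknown $z_o$ determine it exactly by continued fractions, in time $\tilde O(s)$ (Schönhage, 1971).

In case (a), Lemma 3 supplies these digits, after a pendant path with $O(s)$ edges has been added.

In case (b), all coefficients of the circuit are nonnegative, so $\zeta=z_o/z_1\in[0,1]$. Append $q=O(s)$ blocks (3) and apply Theorem 1. The rectifier in block $j+1$ reads a positive multiple of $2T^j(\zeta)-1$. The list of arcs thus tells us, for every $j<q$, which branch of $T$ applies to $T^j(\zeta)$. Each inverse branch halves lengths, so these bits determine $\zeta$ within $2^{-q}$. They form a Gray code, which is converted to binary in linear time. □

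## 6. A matching upper bound and conclusions

It remains to check that the exponents in Theorems 3 and 4 cannot be raised for (P) with small data. The following bound is included for that purpose only. It combines the phases of Minoux (1984) with rescaling of residuals, as in iterative refinement (cf. Gleixner, Steffy and Wolter, 2016).

We use two known results. With small data, an optimal integer linear cost flow can be found in time $M^{1+o(1)}$ with high probability (Chen et al., 2022). The same holds for shortest paths with lengths of either sign and no negative cycle (Bernstein, Nanongkai and Wulff-Nilsen, 2022).

**Property 4.** *For small data and $1\le\nu\le M^{O(1)}$, the optimal flow and cost of* (P) *can be found within $2^{-\nu}$ in time $\nu M^{1+o(1)}$. The arc problem can be solved in time $M^{2+o(1)}$.*

**Proof.** In phase $t=0,1,\dots$, the data $b,c,\bar\varphi$ are multiplied by $2^t$. We keep a feasible integer flow $x$ and an integer tension $\theta$, that is, a vector of potential differences. Define the slacks and slopes
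$$s_u^+=2^tc_u-x_u,\qquad s_u^-=x_u-2^tb_u,\qquad g_u=2w_u(x_u-2^t\bar\varphi_u)-\theta_u .$$
Adding a circulation $y$ with $-s^-\le y\le s^+$ changes twice the cost by
$$f(y)=\sum_u(g_uy_u+w_uy_u^2).$$
A phase ends when every arc is in kilter:
$$s_u^+>0\Rightarrow g_u\ge-w_u,\qquad s_u^->0\Rightarrow g_u\le w_u.\tag{5}$$

*(a) Small slacks and slopes.* Replace each $y_u^2$ by its linear interpolant $\psi(y_u)$ at $0,\pm1,\pm2,\pm4,\dots$. This gives a linear flow problem with $O(M\log M)$ arcs. For integers $a$ we have $a^2\le\psi(a)\le\frac98a^2$, and $\psi(a)=a^2$ when $|a|\le1$. Hence
$$\psi(\lfloor a/2\rfloor)+\psi(\lceil a/2\rceil)\le a^2 .$$

By integrality of flows, an integer minimizer $y^*$ of $f$ is the sum of two feasible integer circulations that round $y^*/2$. The linear problem therefore has value at most $f(y^*)/2$. Moving to its optimum at least halves the gap to the integer minimum.

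After $O(\log M)$ repetitions the flow is optimal among integer flows. The residual graph, with lengths $w_u\pm g_u$, then has no negative cycle, and shortest path potentials give (5). All changes are polynomially bounded. Starting from any feasible integer flow, this settles phase $0$.

*(b) The next phase.* Double $x$ and $\theta$. By (5), every feasible $y$ now satisfies $g_uy_u\ge-2w_u|y_u|$. Let $w(U)=\sum_uw_u$ and $B=2w(U)+2$. Truncate the slacks and slopes to $[-B,B]$, which preserves this inequality, and apply (a) to the truncated problem. Let $y$ be the total change of flow.

Every term of the truncated $f(y)$ is at least $-w_u$, and their sum is at most $0$. So every term is at most $w(U)$. It follows that $|y_u|\le w(U)+2<B$, and that $y_u=0$ wherever the slope was truncated.

Thus no truncated slack is exhausted. An arc whose slope exceeded $B$ remains at its lower bound, and restoring its true, larger slope preserves (5). The case of a slope below $-B$ is symmetric. Hence (5) holds for the true problem.

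*(c) Word length.* A phase changes each slack or slope by a rule $\xi\mapsto2\xi+\eta$, where $|\eta|\le B'$ for a fixed polynomial bound $B'\ge B$. Once $|\xi|>B'$, this inequality and the sign of $\xi$ persist, so only the sign need be stored. Each phase therefore uses numbers of $O(\log M)$ bits and takes time $M^{1+o(1)}$. The changes of flow are added up at the end, starting from the least significant.

*(d) Accuracy.* At the end of phase $t$, put $y=2^t\varphi^*-x$. Then $f(y)\le0$, and (5) gives $\sum w_uy_u^2\le\sum w_u|y_u|$. By the Cauchy–Schwarz inequality, $|y_u|\le w(U)^{1/2}$. So $\nu+O(\log M)$ phases suffice, and the cost is evaluated by fast multiplication.

Finally, the components of $\varphi^*$ are rationals with denominators at most $2^{O(M\log M)}$ (Minoux, 1984, Lemma 3). Hence $\nu=O(M\log M)$ decides the arc problem. □

For small data, the comparison between the two kinds of cost is as follows.

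| | Linear costs | Quadratic costs, real flows |
|---|---|---|
| Parallel complexity | in RNC | arc problem P-complete |
| Arcs used by an optimal flow | $M^{1+o(1)}$ | $M^{2\pm o(1)}$ |
| $M^\beta$ digits of the optimal cost, $0<\beta\le1$ | $M^{1+o(1)}$ | $M^{1+\beta\pm o(1)}$ |

The lower bounds in the last two rows assume the $k$-cycle hypothesis. Under it, no algorithm improves by a polynomial factor on one pass over the network per digit, which is the pace of the scaling method.

These bounds count word operations, and say nothing about arithmetic operations on numbers of unlimited length. The hard instances depend on exponentially small flows, so they do not affect computation at fixed accuracy. The constants in Theorem 1 are very large, and we have not tried to reduce them.
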